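\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\CC{{\mathbb C}}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\PP{{\mathbb P}}
\def\ev{\operatorname{ev}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Simple complex and real determinantal representations\\ of bivariate polynomials of any degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every bivariate polynomial of degree $n$, square-free or not, we construct an $n\times n$ determinantal representation from the roots of at most $n-1$ univariate polynomials and $O(n^4)$ further exact arithmetic operations. A real polynomial has a real representation of this size if and only if it has a real projective zero or $4$ divides $n$. Our construction returns real matrices in all these cases, provided that one real zero is supplied when $n\equiv2\pmod 4$. We also prove a real version of Dixon's theorem: the same condition is necessary and sufficient for the polynomial or its negative to have a real symmetric $n\times n$ representation.
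\end{abstract}

\noindent{\bf Key words.} bivariate polynomial, determinantal representation, real plane curve, theta characteristic

\noindent{\bf AMS subject classifications.} 14M12, 14P05, 14H42, 14Q05, 65F15.

\section{Introduction}

A \emph{determinantal representation} of size $m$ of a bivariate polynomial $p$ is an identity
$$p(x,y)=\det(xA+yB+C)$$
with $m\times m$ matrices $A$, $B$, $C$. The size is at least the degree $n$ of $p$. Over $\CC$ the size $n$ is always attained, even by symmetric matrices. This is Dixon's theorem \cite{Dixon}; see \cite{Beauville} for a proof that includes singular curves. We address two questions that the theorem leaves open: how to compute an $n\times n$ representation by simple means, and when the matrices can be real.

Both questions matter in the method of Plestenjak and Hochstenbach \cite{PH}, which turns two bivariate equations into a two-parameter eigenvalue problem. Buckley and Plestenjak \cite{BP} construct $n\times n$ representations of all polynomials of degree $n\le5$ without symbolic computation, and explain why their method stops at sextics. The algorithm of Plestenjak \cite{Plestenjak} works in any degree if $p$ is square-free; otherwise it needs a square-free factorization. Both methods may give complex matrices for a real polynomial. The uniform representation in \cite{Uniform} is real for every real $p$, but has size $2n-1$.

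Real symmetric representations of some size always exist \cite{HMV}. Size $n$ is attained for hyperbolic polynomials by the Helton--Vinnikov theorem \cite{HV}. A smooth curve has such a representation, up to a scalar factor, exactly when it carries a real theta characteristic without sections; see \cite{Beauville,II}. Degtyarev, Itenberg and Kharlamov \cite[Theorem 3.5.3]{DIK} obtain one for smooth curves with real points, after a small perturbation of the curve.

We remove the restriction $n\le5$ from the result of \cite{BP} and determine what happens over $\RR$.
\begin{itemize}
\item For every $p$ of any degree $n$, we compute an $n\times n$ representation by univariate root finding and $O(n^4)$ further operations in exact arithmetic. No bivariate factorization or genericity assumption is needed. For real $p$ the matrices are real if $n\not\equiv2\pmod4$, and also if a real projective zero of $p$ is given (Theorem~\ref{thm:alg}).
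\item A real $p$ has a real $n\times n$ representation if and only if it has a real projective zero or $4\mid n$. The same condition characterizes when $p$ or $-p$ has a real \emph{symmetric} $n\times n$ representation (Theorem~\ref{thm:real}). The curve may be singular, reducible or nonreduced, and it is not perturbed. The symmetric statement is an existence result.
\end{itemize}
The necessity of the condition is classical \cite{ALP}. For smooth curves, nonsymmetric real representations can also be deduced from the known correspondence with line bundles \cite{Beauville}. Our contributions are the construction and the sufficiency for all curves, in particular with symmetric matrices.

Section~\ref{sec:curves} fixes coordinates and recalls the obstruction over $\RR$. In Section~\ref{sec:red} we reduce the problem to conditions on parallel lines, which the algorithm in Section~\ref{sec:alg} meets column by column. In Section~\ref{sec:theta} we prove a nonvanishing result for theta functions of real curves, and in Section~\ref{sec:sym} we derive symmetric representations from it. Examples and conclusions follow.

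\section{Curves in real projective plane}\label{sec:curves}

An $n\times n$ representation of $p(x,y)$ is the same as an identity $p(x,y,z)=\det(xA+yB+zC)$ for the form $p(x,y,z)=z^np(x/z,y/z)$. We therefore work with nonzero ternary forms of degree $n\ge1$ and write $p(x,y)=p(x,y,1)$. A \emph{real zero} is a zero in $\RR\PP^2$. Every real form of odd degree has one.

A linear change of variables takes representations to representations. Since $p(1,a,b)\ne0$ for some $a,b\in\{0,\ldots,n\}$, a real change of variables achieves $p(1,0,0)\ne0$. A scalar factor can be absorbed into one row of the matrix. Hence, in Sections~\ref{sec:red} and~\ref{sec:alg}, we may assume that $p$ is \emph{monic}, meaning that $p(1,0,0)=1$. If a real zero is given, we take it as the third basis vector, so that in addition $p(0,0,1)=0$.

The next lemma is a special case of the theorem of Adams, Lax and Phillips \cite{ALP}. We include a short proof.

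\begin{lemma}\label{lem:obs}
If $A,B,C$ are real $n\times n$ matrices and $\det(xA+yB+zC)$ has no real zero, then $4\mid n$.
\end{lemma}

\begin{proof}
The matrix $A$ is invertible, and $A^{-1}(B\cos\phi+C\sin\phi)$ has no real eigenvalue for any real $\phi$. Let $J(\phi)$ act as $i$ and $-i$ on its spectral subspaces for the upper and lower half-plane, respectively. Then $J(\phi)$ is real and continuous in $\phi$, and it satisfies $J(\phi)^2=-I$ and $J(\pi)=-J(0)$.

A real matrix $J$ with $J^2=-I$ orients $\RR^n$ by the bases of the form $v_1,Jv_1,\ldots,v_{n/2},Jv_{n/2}$. This orientation is locally constant in $J$, and replacing $J$ by $-J$ multiplies it by $(-1)^{n/2}$. Thus $n/2$ is even.
\end{proof}

\section{Reduction}\label{sec:red}

The reduction in \cite{BP} uses the intersections of the curve with two lines. We use $n+1$ lines $y=t$. In the basic pattern, $k$ intersection points are selected on the $k$th line for $k<n$, as in Radon's interpolation scheme \cite{Radon}. Over $\RR$ it may be impossible to select an odd number of points. We therefore allow three consecutive counts $k-1,k,k+1$ to be replaced by $k,k,k$.

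Let $T\subset\{2,\ldots,n-2\}$ be a possibly empty set whose elements, called \emph{centres}, differ pairwise by at least $3$. An index $k\in\{1,\ldots,n-1\}$ is \emph{simple} if $|k-j|\ge2$ for all $j\in T$. Thus $\{1,\ldots,n-1\}$ is partitioned into blocks $\{k\}$ with $k$ simple and blocks $\{k-1,k,k+1\}$ with $k\in T$. The \emph{levels} are the simple indices, the centres, and $n$.

\begin{definition}\label{def:nodes}
A \emph{system of nodes} for a monic $p$ assigns one complex number to each simple index, three to each centre, and two to $n$. These $n+1$ nodes are distinct. Each node $t$ of level $k$ comes with a monic divisor $f_t(x)$ of $p(x,t)$ of degree $k$. Let $\sigma_t$ be the sum of the roots of $f_t$. For each centre $k$ we require
\begin{equation}\label{eq:gamma}
\gamma_k\ne0,
\end{equation}
where $\gamma_k$ is the coefficient of $y^2$ in the polynomial of degree at most $2$ that takes the values $\sigma_t$ at the three nodes of level $k$.
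\end{definition}

Over $\CC$ we can take $T=\emptyset$, any distinct nodes, and any divisors of the required degrees. Multiple roots are allowed.

\begin{lemma}\label{lem:unique}
Fix a system of nodes. Let $r(x,y)$ have degree at most $n$ and no term $x^n$. If $f_t$ divides $r(x,t)$ for every node $t$, then $r=0$.
\end{lemma}

\begin{proof}
Whenever $r(x,t)=0$ for a node $t$, we may divide $r$ by $y-t$. The conditions at the other nodes pass to the quotient, which we again call $r$. At the two nodes of level $n$ we have $\deg r(x,t)<\deg f_t$, so two divisions leave $\deg r\le n-2$.

Suppose that the untreated blocks cover $\{1,\ldots,m\}$ and that $\deg r\le m-1$. This holds initially with $m=n-1$. If $m$ is simple with node $t$, then $r(x,t)=0$ by degree. A division lowers both $m$ and the degree bound by one.

Otherwise $k=m-1$ is a centre and $\deg r\le k$. Let $c$ be the coefficient of $x^k$ in $r$. At the three nodes of level $k$ we have $r(x,t)=cf_t(x)$. The coefficient of $x^{k-1}$ in $r$ is affine in $y$ and takes the values $-c\sigma_t$ there, so $c\gamma_k=0$ and hence $c=0$. Three divisions now lower both $m$ and the degree bound by three.

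When we reach $m=0$, we have $r=0$.
\end{proof}

We call a system of nodes \emph{real} if the nodes of each level are permuted by conjugation and $f_{\bar t}=\overline{f_t}$, where the bar conjugates the coefficients.

\begin{lemma}\label{lem:realnodes}
Let $p$ be real, monic, and not a power of a linear polynomial. If $n\equiv2\pmod4$, assume also that $p(0,0)=0$. Then $p$ has a real system of nodes. It can be found from the roots of at most $n-1$ polynomials $p(x,t)$ with $O(n^3)$ further operations.
\end{lemma}

\begin{proof}
A real univariate polynomial of odd degree $n$ has real divisors of all degrees up to $n$. For odd $n$ we therefore take $T=\emptyset$ and real nodes.

For even $n$ we take
$$T=\{k:\ 2\le k\le n-2,\ k\equiv n-2 \pmod 4\}.$$
All levels are then even, except for the level $1$ when $n\equiv2\pmod4$. To that level we assign $t=0$ and $f_0=x$. For real $t$, the polynomial $p(x,t)$ is a product of real quadratics. Thus the other simple levels and the level $n$ can be given arbitrary unused real nodes with real divisors.

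It remains to treat a centre $k$. Let $\mu(y)$ be the affine function for which $p$ and $(x-\mu(y))^n$ have the same coefficient of $x^{n-1}$. If $p(x,w)$ has only one distinct root, then the nonzero polynomial $p-(x-\mu(y))^n$ is divisible by $y-w$. This happens for at most $n$ values of $w$. We choose an unused $w\in\{i,2i,3i,\ldots\}$ such that $p(x,w)$ has two different roots $\alpha$ and $\alpha'$.

Select $k-1$ of the other $n-2$ roots and adjoin either $\alpha$ or $\alpha'$. This gives two monic divisors of degree $k$ with different root sums $\sigma$ and $\sigma'$. Let $\lambda$ and $\lambda'$ be the real affine functions with $\lambda(w)=\sigma$ and $\lambda'(w)=\sigma'$. They agree in at most one point. Choose an unused real $t$ with $\lambda(t)\ne\lambda'(t)$, and a real monic divisor $f_t$ of $p(x,t)$ of degree $k$.

At least one of $\lambda(t)$ and $\lambda'(t)$ differs from $\sigma_t$. We take the corresponding divisor as $f_w$ and put $f_{\bar w}=\overline{f_w}$. No affine function interpolates the root sums at $w,\bar w,t$, so \eqref{eq:gamma} holds.

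Roots are needed once for each simple level and twice for each centre. In total $O(n)$ candidate nodes are examined, each at cost $O(n^2)$.
\end{proof}

\section{Algorithm}\label{sec:alg}

By Lemma~\ref{lem:unique}, it suffices to find a pencil $K(y)$ such that $f_t$ divides the characteristic polynomial of $K(t)$ at every node. We achieve this one level at a time. Formula \eqref{eq:place} below is Ackermann's pole placement formula \cite{Ackermann}. The standard basis of $\CC^n$ is $e_1,\ldots,e_n$.

\medskip
\noindent\rule{\textwidth}{1pt}
\noindent{\bf Algorithm 1.} The input is a monic polynomial $p$ of degree $n$ with a system of nodes. The output is an $n\times n$ matrix $K(y)$, affine in $y$, with $\det(xI-K(y))=p(x,y)$.\\[-0.5em]
\noindent\rule{\textwidth}{0.5pt}
\begin{enumerate}
\item[(1)] Set $K(y)=0$ and $\rho(y)=1$.
\item[(2)] For each level $k$, in increasing order:
\begin{enumerate}
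\item[a)] If $k$ is a centre, set column $k-1$ of $K$ to $e_k+ye_{k+1}$.
\item[b)] For each node $t$ of level $k$, compute
\begin{equation}\label{eq:place}
u_t=-\rho(t)^{-1}f_t(K(t))\,e_1.
\end{equation}
\item[c)] If $k$ is simple with node $t$, set column $k$ to $u_t+(y-t)e_{k+1}$ and multiply $\rho$ by $y-t$.
\item[d)] If $k$ is a centre, find $U(y)=U_0+yU_1+y^2U_2$ with $U(t)=u_t$ at its three nodes. Set column $k$ to $U_0-ye_{k+2}$ and column $k+1$ to $U_1+yU_2+e_{k+2}$. Multiply $\rho$ by $-\gamma_k\prod_t(y-t)$, where the product is over the three nodes.
\item[e)] If $k=n$, set column $n$ to the affine function of $y$ that equals $u_t$ at the two nodes.
\end{enumerate}
\end{enumerate}\vspace{-0.5em}
\noindent\rule{\textwidth}{0.5pt}

\begin{lemma}\label{lem:correct}
Algorithm 1 never divides by zero, and its output satisfies $\det(xI-K(y))=p(x,y)$. If the system of nodes is real, then so is $K$.
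\end{lemma}

\begin{proof}
Put $v_j(y)=e_j+ye_{j+1}$ for $j\in T$ and $v_j(y)=e_j$ otherwise. Let $\mathcal V_j(y)$ be the span of $v_1(y),\ldots,v_j(y)$. For $j\notin T$ it equals the span of $e_1,\ldots,e_j$. For a level $j<n$, let $s_j(y)$ be the factor by which $\rho$ is multiplied at that level. For the neighbours $j$ of centres, let $s_j=1$. At Step (2b) of level $k$ we then have $\rho=s_1\cdots s_{k-1}$. This polynomial is nonzero at the nodes of level $k$, by \eqref{eq:gamma} and because the nodes are distinct.

A column is never changed once it is set. Let $K$ be the final matrix. We show by induction over the levels that
\begin{equation}\label{eq:flag}
K(y)v_j(y)\in s_j(y)v_{j+1}(y)+\mathcal V_j(y)\qquad(1\le j<n,\ y\in\CC),
\end{equation}
and that $f_t$ divides $\det(xI-K(t))$ for all nodes $t$.

Consider a level $k$ and assume \eqref{eq:flag} for $j<k$. If $k$ is a centre, the case $j=k-1$ is provided by Step (2a). Let $\widetilde K$ be the matrix used in \eqref{eq:place}, and let $t$ be a node of level $k$. Then $\widetilde K(t)$ agrees with $K(t)$ on $\mathcal V_{k-1}(t)$ and annihilates $v_k(t)$. It therefore leaves $\mathcal V_k(t)$ invariant, so $u_t\in\mathcal V_k(t)$. Each of Steps (2c)--(2e) gives
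$$K(t)v_k(t)=u_t.$$
Hence $K(t)$ also leaves $\mathcal V_k(t)$ invariant.

By \eqref{eq:flag}, the vectors $K(t)^je_1=\widetilde K(t)^je_1$, $0\le j\le k-1$, form a basis of $\mathcal V_k(t)$. The last of them lies in $\rho(t)v_k(t)+\mathcal V_{k-1}(t)$. As $f_t$ is monic of degree $k$, we get
$$f_t(K(t))e_1=f_t(\widetilde K(t))e_1+\rho(t)u_t=0.$$
So $f_t$ is the characteristic polynomial of the restriction of $K(t)$ to $\mathcal V_k(t)$, and it divides $\det(xI-K(t))$.

For simple $k$, the relation \eqref{eq:flag} with $j=k$ is immediate from Step (2c). Let $k$ be a centre, and write $[u]_j$ for the $j$th coordinate of a vector $u$. Since $u_t\in\mathcal V_k(t)$, we have $[u_t]_{k+1}=t[u_t]_k$, and all later coordinates of $u_t$, and thus of $U$, vanish. The trace of $K(t)$ on $\mathcal V_k(t)$ is
$$\sigma_t=\sum_{j<k}K_{jj}(t)+[u_t]_k .$$
The sum over $j<k$ is affine in $t$, so the coefficient of $y^2$ in $[U(y)]_k$ is $\gamma_k$. Comparing roots and leading coefficients gives
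$$[U(y)]_{k+1}-y[U(y)]_k=-\gamma_k\prod_t(y-t)=s_k(y).$$
As $K(y)v_k(y)=U(y)$, this is \eqref{eq:flag} for $j=k$. The case $j=k+1$ is read off from column $k+1$. This completes the induction.

Lemma~\ref{lem:unique} now applies to $r=p-\det(xI-K(y))$ and gives $r=0$. For a real system, induction over the levels shows that $u_{\bar t}=\overline{u_t}$ and that the new columns and $\rho$ are real.
\end{proof}

\begin{theorem}\label{thm:alg}
Let $p$ be a nonzero complex ternary form of degree $n$. In exact arithmetic, an $n\times n$ determinantal representation of $p$ can be computed from the roots of at most $n-1$ univariate polynomials of degree $n$ with $O(n^4)$ further operations. If $p$ is real, then real matrices are obtained at the same cost, provided that $n\not\equiv2\pmod4$ or a real zero of $p$ is given.
\end{theorem}

\begin{proof}
Making $p$ monic, and undoing the substitution at the end, takes $O(n^4)$ operations. Over $\CC$ we use any system of nodes with $T=\emptyset$. Over $\RR$ we return $(x-\mu(y))I$ if $p=(x-\mu(y))^n$, and we use Lemma~\ref{lem:realnodes} otherwise. We then apply Algorithm 1 and Lemma~\ref{lem:correct}. The dominant cost is that of the $n+1$ vectors \eqref{eq:place}, each of which needs at most $n$ matrix--vector products by Horner's rule.
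\end{proof}

Two comments are in order.
\begin{itemize}
\item For $T=\emptyset$, the matrix $K(y)$ is upper Hessenberg, and we divide only by products of differences of nodes. With the nodes fixed, the entries of $K$ are polynomials in the coefficients of the monic $p$ and in the selected roots. One formula therefore covers all monic polynomials, with no test for multiple roots or repeated factors.
\item When $n\equiv2\pmod4$, any real zero will do, even an isolated singular point of the curve.
\end{itemize}

\section{Real theta characteristics}\label{sec:theta}

We now prepare for symmetric representations. Let $X$ be a compact Riemann surface, possibly disconnected, with an antiholomorphic involution $P\mapsto\bar P$. Points, divisors, functions and differentials are \emph{real} if they are fixed by the induced conjugation. We write $K_X$ for a canonical divisor and $L(N)$ for the space of meromorphic functions $f$ with $(f)+N\ge0$. A divisor is \emph{balanced} if it has degree $g_i-1$ on each component of $X$, where $g_i$ is the genus of that component.

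The normal form of the period matrix and the role of the relation $N+\bar N\sim K_X$ are classical \cite{GH,Vinnikov}, as is the addition formula for theta functions \cite{Mumford}. The observation we add is that, at suitable points, this formula expresses a sum of squares of theta values as a product of two positive numbers.

\begin{lemma}\label{lem:theta}
For every balanced divisor $N_0$ there is a divisor $F$, of degree zero on each component, such that $N=N_0+F+\bar F$ satisfies
$$N+\bar N\sim K_X\qquad\text{and}\qquad L(N)=0.$$
\end{lemma}

\begin{proof}
Let $g=\sum g_i$. If $g=0$, take $F=0$. Assume $g>0$.

Conjugation reverses the intersection form on $H_1(X,\ZZ)$. Its fixed and anti-fixed sublattices are thus isotropic, and both have rank $g$. The fixed sublattice is primitive, so it has a basis $a_1,\ldots,a_g$ that extends to a symplectic basis $a_j,b_j$. Then $\bar b_j=-b_j+\sum_kM_{jk}a_k$ with integers $M_{jk}$. The holomorphic differentials normalized on the $a_j$ are real. Hence the period matrix is
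$$\tau=\tfrac12M+iY,$$
with $M$ symmetric and $Y$ positive definite, and the Abel--Jacobi map $\varphi$ into $\CC^g/(\ZZ^g+\tau\ZZ^g)$ commutes with conjugation. Let $m\in\ZZ^g$ be the diagonal of $M$. Then $k^TMk\equiv k^Tm\pmod2$ for $k\in\ZZ^g$, and so
\begin{equation}\label{eq:conjtheta}
\theta(\zeta)=\sum_{k\in\ZZ^g}e^{\pi ik^T\tau k+2\pi ik^T\zeta}
\qquad\text{satisfies}\qquad
\overline{\theta(\zeta)}=\theta(\bar\zeta+m/2).
\end{equation}

By Riemann's theorem \cite[Chapter II]{Mumford}, there is a balanced $\kappa$ with $2\kappa\sim K_X$ such that a balanced $N$ has $L(N)\ne0$ exactly when $\theta(\varphi(N-\kappa))=0$. For disconnected $X$, one applies the theorem to each component; a change of symplectic basis only moves $\kappa$ by a half-period. Now $L(N)\ne0$ is equivalent to $L(\bar N)\ne0$, and no nonzero translation of the Jacobian preserves the theta divisor. Therefore \eqref{eq:conjtheta} gives $\varphi(\bar\kappa-\kappa)=m/2$. If $\zeta$ represents $\varphi(N-\kappa)$, it follows that
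\begin{equation}\label{eq:norm}
\varphi(N+\bar N-K_X)=\zeta+\bar\zeta+m/2.
\end{equation}

Let $\eta$ be the imaginary part of a representative of $\varphi(N_0-\kappa)$. Since $\varphi$ is surjective, $\varphi(F+\bar F)$ can be any real vector. We can thus choose $F$ so that $\zeta$ is any of the points
$$\zeta_\beta=m/4+\beta/2+i\eta,\qquad\beta\in\{0,1\}^g.$$
For each of them the right side of \eqref{eq:norm} lies in $\ZZ^g$, so $N+\bar N\sim K_X$. It remains to show that some $\theta(\zeta_\beta)$ is nonzero.

Expand $\theta(\zeta_\beta)^2$ as a sum over $k,l\in\ZZ^g$. Summing over $\beta$ leaves only the pairs with $k\equiv l\pmod2$. Writing $k=u+v$ and $l=u-v$, we obtain
\begin{align*}
2^{-g}\sum_\beta\theta(\zeta_\beta)^2
&=\sum_{u\in\ZZ^g}e^{2\pi iu^T\tau u+\pi iu^Tm-4\pi u^T\eta}\ \sum_{v\in\ZZ^g}e^{2\pi iv^T\tau v}\\
&=\sum_{u\in\ZZ^g}e^{-2\pi u^TYu-4\pi u^T\eta}\ \sum_{v\in\ZZ^g}(-1)^{v^Tm}e^{-2\pi v^TYv}.
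\end{align*}
The first factor is positive. By Poisson summation, the second equals
$$\det(2Y)^{-1/2}\sum_{w\in\ZZ^g+m/2}e^{-\pi w^T(2Y)^{-1}w},$$
which is positive too.
\end{proof}

If $N_0$ is real, then $N$ is a real theta characteristic without sections. Such a divisor therefore exists on every connected $X$ that has a real point or odd genus. The remaining cases require differentials with poles.

Let $E=P_1+\cdots+P_r$, where $r\ge0$ and the $2r$ points $P_j,\bar P_j$ are distinct. We call $E$ \emph{admissible} if $\Delta_0-E$ is balanced for some real divisor $\Delta_0$. In that case Lemma~\ref{lem:theta}, with $N_0=\Delta_0-E$, gives a real divisor $\Delta$ and a meromorphic differential $\omega$ such that
\begin{equation}\label{eq:data}
\Delta-E\ \text{is balanced},\qquad L(\Delta-E)=0,\qquad(\omega)=2\Delta-E-\bar E.
\end{equation}
We choose $\omega$ real. This is possible because the differentials with divisor at least $2\Delta-E-\bar E$ form a space stable under conjugation, and a general real element of it is nonzero on every component.

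In a local coordinate $\xi$ at $P_j$ we can write $\omega=h_j^2\,d\xi/\xi$ with $h_j$ meromorphic. If $(f)+\Delta\ge0$ near $E$, we put
$$\ev(f)=\big((fh_1)(P_1),\ldots,(fh_r)(P_r)\big)\in\CC^r.$$
For two such functions, the residue of $ff'\omega$ at $P_j$ is $\ev_j(f)\ev_j(f')$. If $f$ and $f'$ are real, the residue at $\bar P_j$ is the conjugate number. Let $W\subset\CC^r$ be the image under $\ev$ of the real functions in $L(\Delta)$. By \eqref{eq:data} and the Riemann--Roch theorem, $L(\Delta)$ has dimension $r$ and $\ev$ is injective on it. Thus $\dim_\RR W=r$.

Put $\ell_\pm=e^{\pm\pi i/4}\RR$. Multiplication by $i$ exchanges these two lines.

\begin{lemma}\label{lem:lines}
There are $\ell_1,\ldots,\ell_r\in\{\ell_+,\ell_-\}$ with $W\cap(\ell_1\times\cdots\times\ell_r)=0$. If $r=1$, then $W$ is $\ell_+$ or $\ell_-$.
\end{lemma}

\begin{proof}
For $w\in\CC^r$ put $a_j(w)=\re w_j+\im w_j$ and $b_j(w)=\re w_j-\im w_j$. Then $a_j(w)=0$ means $w_j\in\ell_-$, and $b_j(w)=0$ means $w_j\in\ell_+$. For $w,w'\in W$, the residue theorem gives
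\begin{equation}\label{eq:iso}
0=2\re\sum_jw_jw_j'=\sum_j\big(a_j(w)b_j(w')+a_j(w')b_j(w)\big).
\end{equation}
Taking $w=w'$ proves the statement about $r=1$.

In general, choose $S$ maximal such that the $a_j$, $j\in S$, are linearly independent on $W$. Take $\ell_j=\ell_-$ for $j\in S$ and $\ell_j=\ell_+$ otherwise. Let $w$ lie in the intersection. By maximality all $a_j(w)$ vanish, and $b_j(w)=0$ for $j\notin S$. Then \eqref{eq:iso} reads $\sum_{j\in S}b_j(w)a_j(w')=0$ for all $w'\in W$. So $b_j(w)=0$ also for $j\in S$, and $w=0$.
\end{proof}

\section{Symmetric representations}\label{sec:sym}

We call a real form $q$ of degree $d$ \emph{representable} if $q$ or $-q$ has a real symmetric $d\times d$ determinantal representation. This property is preserved by real changes of variables and by nonzero real scalar factors. Block diagonal matrices show that it is also preserved by products.

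Let $q$ be real and square-free, and let $X$ be the normalization of the curve $\{q=0\}$. Fix $E$, a real $\Delta$ and a real $\omega$ that satisfy \eqref{eq:data}. A \emph{gluing} is a real subspace $\Lambda\subset\CC^r$ obtained by partitioning the indices $1,\ldots,r$ into singletons and pairs, as follows.
\begin{itemize}
\item For a singleton $\{j\}$, the point $P_j$ lies above a real point of the plane. We impose one of the conditions $w_j\in\ell_+$ and $w_j\in\ell_-$.
\item For a pair $\{j,k\}$, the points $P_j$ and $P_k$ lie above the same point of the plane. We impose $w_k=iw_j$.
\end{itemize}
In particular, $\dim_\RR\Lambda=r$. A gluing describes a theta characteristic on a partial normalization, as in \cite{Harris}. The next lemma is a real form of the known passage from theta characteristics to symmetric matrices \cite{Beauville}. We prove it with trace forms, a method also used in \cite{Hanselka}.

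\begin{lemma}\label{lem:matrix}
If $W\cap\Lambda=0$ for some gluing $\Lambda$, then $q$ is representable. In particular, this holds if $E=0$ is admissible.
\end{lemma}

\begin{proof}
Choose real coordinates such that $q(1,0,0)\ne0$ and no $P_j$ lies above the line $z=0$. Scale $q$ to be monic. The real meromorphic functions on $X$ form the separable algebra $\mathcal A=\RR(y)[x]/(q)$, of dimension $d$ over $\RR(y)$. The pole divisor $H$ of $y$ has degree $d$, and $x\in L(H)$. For $j\ge0$ put
$$\mathcal F_j=\{f\in L(\Delta+jH):\ f\text{ is real and }\ev(f)\in\Lambda\}.$$
By \eqref{eq:data} and Riemann--Roch, $\dim L(\Delta+jH)=r+jd$. Since $W\oplus\Lambda=\CC^r$, the condition $\ev(f)\in\Lambda$ has real codimension $r$. Hence $\dim_\RR\mathcal F_j=jd$.

Suppose that $\sum_{j=0}^ky^jf_j=0$ with all $f_j\in\mathcal F_1$. Comparing pole orders along $H$ shows that $f_k\in L(\Delta)$, so $f_k\in\mathcal F_0=0$. By induction all $f_j$ vanish. A real basis of $\mathcal F_1$ is therefore a basis of $\mathcal A$ over $\RR(y)$.

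Multiplication by $x$ or $y$ preserves the gluing conditions, so it maps $\mathcal F_1$ into $\mathcal F_2$. By dimension, $\mathcal F_2=\mathcal F_1\oplus y\mathcal F_1$. In our basis, multiplication by $x$ thus has a real matrix $K(y)$ that is affine in $y$. Its characteristic polynomial is $q(x,y)$.

Define a symmetric bilinear form on $\mathcal A$ by
$$G(f,f')=\operatorname{Tr}_{\mathcal A/\RR(y)}(ff'\omega/dy).$$
It is nondegenerate, because $\mathcal A$ is separable and $\omega/dy$ is a unit. We claim that $G(f,f')$ is constant for $f,f'\in\mathcal F_1$.

The differential $G(f,f')\,dy$ is the trace of $ff'\omega$ under $y\colon X\to\CC\PP^1$. Over finite values of $y$, the poles of $ff'\omega$ are simple and lie in $E+\bar E$. For a singleton $\{j\}$, the residues at $P_j$ and $\bar P_j$ are conjugate and purely imaginary. For a pair $\{j,k\}$, the residues at $P_j$ and $P_k$ are opposite, and so are those at $\bar P_j$ and $\bar P_k$. The residues therefore cancel in each fibre, and $G(f,f')$ is a polynomial. Over $y=\infty$ the differential $y^{-2}ff'\omega$ is holomorphic, and hence so is $y^{-2}G(f,f')\,dy$. Thus $G(f,f')$ is bounded, which proves the claim.

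The Gram matrix $G$ of our basis is consequently real, symmetric and invertible. The identity $G(xf,f')=G(f,xf')$ shows that $GK(y)$ is symmetric. So $G\,(xI-K(y))$ is a real symmetric pencil with determinant $(\det G)\,q$.
\end{proof}

Now let $q$ be irreducible over $\RR$. Then $X$ is connected or consists of two conjugate components. On a connected surface without real points, the degrees of real divisors are exactly the even integers. This gives the following rules.
\begin{enumerate}
\item[(A1)] If $X$ has a real point, then it is connected and every $E$ is admissible.
\item[(A2)] If $X$ is connected, of genus $g$ and without real points, then $E$ is admissible exactly when $g+r$ is odd.
\item[(A3)] If $X$ has two components, then $E$ is admissible exactly when it has the same degree on both.
\end{enumerate}
We call an irreducible real form \emph{exceptional} if it has no real zero and its degree is $2$ modulo $4$.

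\begin{lemma}\label{lem:irr}
Let $q$ be irreducible over $\RR$. If $q$ is not exceptional, then it is representable. If $q$ is exceptional, then $E=P$ is admissible for every $P\in X$.
\end{lemma}

\begin{proof}
If $E=0$ is admissible, then $q$ is representable by Lemma~\ref{lem:matrix}, and it is not exceptional by Lemma~\ref{lem:obs}. Otherwise $X$ is connected, has no real points and has even genus $g$. By (A2), every single point is then admissible.

If $q$ has a real zero, take $E=P$ with $P$ above it. Lemma~\ref{lem:lines} gives a gluing $\Lambda=\ell_1$ with $W\cap\Lambda=0$, so $q$ is representable.

If $q$ has no real zero, its degree $d$ is even, and its singular points occur in conjugate pairs with equal delta invariants. The genus formula gives $(d-1)(d-2)/2\equiv g\equiv0\pmod2$. Hence $d\equiv2\pmod4$ and $q$ is exceptional.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $q_0$ be exceptional, and let $q_1$ be an irreducible real form that is exceptional or has a real zero. Then $q_0q_1$ is representable.
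\end{lemma}

\begin{proof}
Suppose first that $q_1$ is proportional to $q_0$. Dixon's theorem for arbitrary complex plane curves \cite{Beauville} gives real symmetric linear matrices $S_1,S_2$, of size $d=\deg q_0$, with $\det(S_1+iS_2)=q_0$. Then
$$\det\begin{bmatrix}S_1&S_2\\S_2&-S_1\end{bmatrix}=(-1)^d\det(S_1+iS_2)\det(S_1-iS_2)=q_0^2.$$

Otherwise $q_0q_1$ is square-free, and its normalization is the disjoint union of the normalizations $X_0$ and $X_1$. By B\'ezout's theorem the two curves meet, necessarily in a nonreal point. Choose $P_0\in X_0$ and $P_1\in X_1$ above it. By Lemma~\ref{lem:irr}, $E_0=P_0$ is admissible on $X_0$.

If $P_1$ is admissible on $X_1$, put $E_1=P_1$. If it is not, then $X_1$ has no real point by (A1), and $q_1$ is not exceptional by Lemma~\ref{lem:irr}. So $q_1$ has a real zero, and we choose $P_2\in X_1$ above it. When $X_1$ is disconnected, we replace $P_2$ by $\bar P_2$ if necessary, so that $P_1$ and $P_2$ lie on different components. By (A2) or (A3), $E_1=P_1+P_2$ is admissible.

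Choose data \eqref{eq:data} on $X_0$ and on $X_1$. Together they give such data on the union, with $W=W_0\times W_1$. Apply Lemma~\ref{lem:lines} on $X_1$ to get a line $\ell_1$, and a line $\ell_2$ if $P_2$ is present. By the same lemma, $W_0$ is $\ell_+$ or $\ell_-$. Replacing $\omega$ by $-\omega$ on $X_0$, and $h_0$ by $ih_0$, replaces $W_0$ by $iW_0$. We may therefore assume that $iW_0=\ell_1$.

Define a gluing $\Lambda$ by $w_1=iw_0$ and, if $P_2$ is present, $w_2\in\ell_2$. Let $w\in W\cap\Lambda$. Then $w_1\in iW_0=\ell_1$, so the component of $w$ in $W_1$ is zero by the choice of the lines. Hence also $w_0=0$, and Lemma~\ref{lem:matrix} applies.
\end{proof}

\begin{theorem}\label{thm:real}
For a nonzero real ternary form $p$ of degree $n$, the following are equivalent.
\begin{enumerate}
\item[(i)] $p$ has a real $n\times n$ determinantal representation.
\item[(ii)] $p$ or $-p$ has a real symmetric $n\times n$ determinantal representation.
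\item[(iii)] $p$ has a zero in $\RR\PP^2$, or $4\mid n$.
\end{enumerate}
If these conditions fail, then the smallest real representation of $p(x,y)$ has size $n+1$. One of this size is computed by Theorem~\ref{thm:alg} applied to $zp$, and a symmetric one of this size exists.
\end{theorem}

\begin{proof}
Changing the sign of one row shows that (ii) implies (i). Lemma~\ref{lem:obs} shows that (i) implies (iii).

Assume (iii), and factor $p$ into irreducible real forms, listed with multiplicity. If the number of exceptional factors is even, we group them in pairs. Suppose that it is odd. Then $p$ has a real zero: otherwise all other factors would have degree divisible by $4$, giving $n\equiv2\pmod4$ against (iii). We pair one exceptional factor with a factor that has a real zero, and pair the remaining exceptional factors among themselves. In both cases, the pairs are representable by Lemma~\ref{lem:pair} and the unpaired factors by Lemma~\ref{lem:irr}. This proves (ii).

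If (iii) fails, then $n$ is even and $p(x,y)$ has degree $n$, so no real representation of size at most $n$ exists. The form $zp$ has odd degree. Both Theorem~\ref{thm:alg} and (ii) apply to it, and in odd size the sign is corrected by negating the matrix. Setting $z=1$ completes the proof.
\end{proof}

\begin{remark}
For odd $n$ both signs occur in (ii). For even $n$ the sign cannot be prescribed in general. Suppose that a noncontractible loop in $\RR\PP^2$ avoids the zeros of $p$. It lifts to a path from some $v$ to $-v$. Along this path the signature of a real symmetric representation is constant, and it changes sign between the endpoints, so it is zero. The determinant therefore has the sign $(-1)^{n/2}$ on the loop, which decides between $p$ and $-p$.
\end{remark}

\section{Examples}

\begin{example}
The form $x^2+y^2+z^2$ is exceptional. The real symmetric representation
$$x^2+y^2+1=\det\begin{bmatrix}-1&0&x\\0&-1&y\\x&y&1\end{bmatrix}$$
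thus has the smallest size possible over $\RR$.
\end{example}

\begin{example}
Let $p=(x^2+y^2+3)^2$. Its repeated factor is exceptional, so representing the factors separately cannot give real $4\times4$ matrices. We take $T=\{2\}$ and the nodes $0,\pm2i$, with
$$f_0=x^2+3,\qquad f_{\pm2i}=(x-1)^2.$$
The root sums are $0,2,2$, so $\gamma_2=-1/2$. Algorithm 1 gives $u_0=(-3,0,0,0)^T$ and $u_{\pm2i}=(-1,2,\pm4i,0)^T$. Hence
$$U(y)=\big(-3-\tfrac12y^2,\ -\tfrac12y^2,\ 2y,\ 0\big)^T.$$
With any two further nodes at level $4$, the result is
$$(x^2+y^2+3)^2=\det\begin{bmatrix}
x&3&y/2&y/2\\
-1&x&y/2&-3y/2\\
-y&0&x-2&7\\
0&y&-1&x+2
\end{bmatrix}.$$
\end{example}

\section{Conclusions}

Univariate root finding and matrix--vector products suffice to represent every bivariate polynomial of degree $n$ by $n\times n$ matrices. Over $\RR$ the smallest size is also $n$, except when $n\equiv2\pmod4$ and there is no real projective zero, in which case it is $n+1$. Up to the sign of the polynomial, the same sizes are attained by real symmetric matrices.

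Our analysis of Algorithm 1 assumes exact arithmetic. We have not studied how the nodes and roots should be chosen to limit rounding errors. The symmetric representations come from theta functions, and we do not give an equally simple algorithm for them.

\end{document}
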